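\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\area}{area}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Periodic Output Feedback Barrier Pairs Approximate the Best Causal Decay Rate of Discrete-Time Systems with Diagonal Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A barrier pair certifies safety through a norm that the closed loop contracts. Such pairs are designed with linear controllers and linear matrix inequalities (LMIs). This paper compares them with all causal output feedback controllers. We consider discrete-time plants of order $n$, without algebraic loops, that contain $m$ independent, nonrepeated scalar parameters varying arbitrarily in time. If any causal controller achieves a worst-case decay rate $\lambda$, then every rate above $n(80(n+m))^{2m}\lambda$ is achieved by a periodic linear observer-based controller of order $n$, with a periodic quadratic barrier function certified by LMIs. The factor does not depend on the plant matrices. Neither the periodicity nor the exponential dependence on $m$ can be removed. One second-order plant is deadbeat under linear feedback of period two, but no controller of any order gives it a time-invariant norm barrier pair with rate at most one. For every even $m\ge4$, another plant, of order $m$, has rate at most $2^{3-m/4}$ under nonlinear feedback but is not stabilized by any linear time-varying controller.
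\end{abstract}

\section{Introduction}

A system operated by a human or a learning algorithm needs a backup controller that can take over before a constraint is violated. When the plant is uncertain and its state is only partly measured, the backup must be a robust output feedback controller. He and Tanaka \cite{he} design it together with a norm barrier function. They model the plant as a linear system in feedback with bounded, time-varying scalar gains \cite{boyd}, and they search for a full-order linear time-invariant controller, a quadratic form and diagonal multipliers.

These conditions are only sufficient. When they fail, the designer does not know whether the plant or the method is at fault. A general controller could retain all its measurements, probe the plant, and change its estimator according to which uncertainties are currently excited. We determine, up to a logarithmic factor in the exponent, how much these abilities can improve the worst-case decay rate in discrete time. If the barrier pair must be time-invariant, the improvement can be infinite. If it may be periodic, the improvement is bounded in terms of the dimensions alone.

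\subsection{Related Works}

Barrier pairs were introduced for state feedback in \cite{thomas}. They were extended to uncertain multivariable output feedback systems in \cite{he}, using the change of variables of \cite{scherer}. Recent output feedback backup designs \cite{vanwijk} also give sufficient conditions. Converse safety theorems such as \cite{mestres} assume state feedback. Exact treatments of partial information use set-valued information states \cite{shammatu,houska} and do not lead to linear controllers.

For several classes of \emph{dynamic} uncertainty, nonlinear or time-varying controllers are no better at robust stabilization than linear time-invariant ones \cite{poolla,shammadahleh,savkin}. Those uncertainties can store a signal and release it later. A memoryless gain cannot, so these results do not apply here. For \emph{constant} parameters, periodic control can enlarge gain margins \cite{kpt}, and a recent result shows that some compact families of plants require feedback that is both nonlinear and dynamic \cite{shakouri}.

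For memoryless time-varying parameters, much is known when the state is available. Convex Lyapunov functions are not restrictive \cite{blanchini}, although linear controllers are \cite{bm}. Periodic memory reduces the conservatism of LMI designs \cite{ebihara}. Without control, a quadratic Lyapunov function recovers the true decay rate within a factor $\sqrt n$ \cite{ando,bnt}. We know of no earlier guarantee of this kind for robust output feedback synthesis.

The closest arguments concern systems in which the controller selects one of finitely many matrices. State-dependent selection can outperform every fixed schedule \cite{stanford}, and its advantage can be bounded by counting modes \cite{djm}. Our problem has continuous inputs, a hidden state and no given set of modes, so a finite set must first be constructed. The construction resembles the updates of parallelotope estimators \cite{chisci}. Our worst-case uncertainty borrows the shrinking sets of Schmidt's game \cite{schmidt} and the potential method of Erd\H{o}s and Selfridge \cite{erdos}.

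\subsection{Contributions}

For the discrete-time model of Sec.~\ref{sec:model}, with $m$ independent nonrepeated parameters, we prove the following.
\begin{itemize}
\item[(1)] Periodic barrier pairs with a linear observer-based controller of order $n$ and an LMI certificate recover the best decay rate of all causal controllers within the factor $n(80(n+m))^{2m}$ (Theorem~\ref{thm:main}). For robust deadbeat control there is no loss, even in the number of steps (Corollary~\ref{cor:deadbeat}).
\item[(2)] Time-invariant barrier pairs admit no finite factor, already for $n=2$ and $m=1$. This remains true with arbitrary norms and nonlinear controllers of any order (Proposition~\ref{prop:crosstalk}).
\item[(3)] For plants with $n=m$, the factor must be exponential in $m$. This remains true for all linear time-varying controllers and all periodic norm barrier pairs (Proposition~\ref{prop:switch}).
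\end{itemize}
The rates refer to the plant without additive disturbances. An LMI-certified pair with rate below one enforces state and input constraints under sufficiently small disturbances, as explained in Sec.~\ref{sec:logic}.

\section{Preliminaries}

In this section, we specify the plant, allow barrier pairs to depend periodically on time, and state the comparison problem.

\subsection{Notations}

The Euclidean norm is $\norm{\cdot}$, and $\norm{v}_P=\sqrt{v^\tp Pv}$. The vectors $\mathbf e_i$ are the standard basis vectors. A seminorm is \emph{quadratic} if its square is a quadratic form. A set $S$ is \emph{symmetric} if $S=-S$. A superscript $+$ denotes the value at the next sample. The maximum of an empty list is $0$, and the convex hull of an empty list is $\{0\}$.

\subsection{State Model}\label{sec:model}

The plant $\Sigma_p$ is
\begin{equation}\label{eq:plant}
\begin{aligned}
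x_{t+1}&=Ax_t+B_pp_t+B_uu_t,\\
q_t&=C_qx_t+D_{qp}p_t+D_{qu}u_t,\\
y_t&=C_yx_t+D_{yp}p_t,\qquad p_t=\Delta_tq_t,
\end{aligned}
\end{equation}
with $x_t\in\R^n$, $p_t,q_t\in\R^m$ and $n,m\ge1$. The dimensions of $u_t$ and $y_t$ are arbitrary. The uncertainty is $\Delta_t=\diag\{\delta_{t,1},\dots,\delta_{t,m}\}$. Its entries are unmeasured and may take any values in $[-1,1]$, independently for each index and each time.

We assume that there is no algebraic loop, in the following sense. The matrix $D_{qp}$ is strictly lower triangular. For some $0\le m_1\le m$, the last $m-m_1$ columns of $D_{yp}$ and the first $m_1$ rows of $D_{qu}$ vanish. Within a sample we can therefore evaluate the first $m_1$ channels, then $y$, then $u$, and then the remaining channels. The continuous-time model of \cite{he} has this pattern when its sensor channels are listed first.

A \emph{causal controller} is any sequence of functions $u_t=\pi_t(y_0,\dots,y_t)$. It has \emph{rate} $\lambda>0$ if there is a constant $c$ such that
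\begin{equation}\label{eq:rate}
\norm{x_t}\le c\lambda^t
\end{equation}
for all $t$, all $\norm{x_0}\le1$ and all uncertainty sequences. No continuity or bound on memory is required.

\subsection{Barrier Pairs}

Let $\Sigma_k$ be a controller of finite order,
\begin{equation}\label{eq:controller}
z_{t+1}=f_t(z_t,y_t),\quad u_t=\kappa_t(z_t,y_t),\quad z_0=0,
\end{equation}
and let $\zeta=(x,z)$ be the closed-loop state.

\begin{definition}\label{def:pair}
A \emph{norm barrier pair} of period $T$ and rate $\lambda$ consists of a controller \eqref{eq:controller} and norms $\B_t$, all $T$-periodic in $t$, such that
\begin{equation}\label{eq:contract}
\B_{t+1}(\zeta^+)\le\lambda\B_t(\zeta)
\end{equation}
for all $t$, $\zeta$ and $\Delta_t$. It is an \emph{LMI pair} if $\Sigma_k$ is linear of order $n$, $\B_t=\norm{\cdot}_{P_t}$ with $P_t\succ0$, and there are periodic diagonal matrices $M_t\succ0$ such that
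\begin{equation}\label{eq:lmi}
\norm{\zeta^+}_{P_{t+1}}^2-\lambda^2\norm{\zeta}_{P_t}^2+q^\tp M_tq-p^\tp M_tp<0
\end{equation}
for all $(\zeta,p)\ne0$, with $p$ treated as a free input.
\end{definition}

Since $p_j^2\le q_j^2$, condition \eqref{eq:lmi} implies \eqref{eq:contract}. For a given controller it is an LMI in $(P_t,M_t)$. For $T=1$ it is the discrete-time, disturbance-free form of the condition in \cite[Proposition~1]{he}. The composite barrier functions of \cite{he} are also norms.

\subsection{Problem Statement}

Let $\lambda_{\mathtt C}$, $\lambda_{\mathtt N}$ and $\lambda_{\mathtt{LMI}}$ be the infima of the rates of causal controllers, norm barrier pairs and LMI pairs, with any period allowed. Let $\lambda_{\mathtt{TI}}$ be the infimum over norm barrier pairs of period one. The definitions give
\[
\lambda_{\mathtt C}\le\lambda_{\mathtt N}\le\lambda_{\mathtt{LMI}},\qquad \lambda_{\mathtt N}\le\lambda_{\mathtt{TI}}.
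\]

\begin{problem}
Determine which of $\lambda_{\mathtt{TI}}$, $\lambda_{\mathtt N}$ and $\lambda_{\mathtt{LMI}}$ can be bounded by $\lambda_{\mathtt C}$ times a function of $(n,m)$, and how fast that function must grow.
\end{problem}

In Sec.~\ref{sec:synthesis}, we construct finitely many candidate pairs for each period. In Sec.~\ref{sec:converse}, we show that no causal controller can be much better than all of them. Sec.~\ref{sec:cases} gives the lower bounds.

\section{Barrier Pair Synthesis}\label{sec:synthesis}

In this section, we fix a period $T$. A forward recursion generates a finite tree of observers. For each observer, a backward recursion generates a feedback gain and a barrier function.

\subsection{Elementary Steps}

We use the augmented state $\xi=(x,p,u)$, which equals $(x_t,0,0)$ at the start of sample $t$. Following the evaluation order of Sec.~\ref{sec:model}, we divide each sample into steps of four kinds.
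\begin{itemize}
\item[(C)] \emph{Channel $j$.} Here $q_j=c^\tp\xi$ and $\xi\leftarrow\xi+bp_j$, where $b$ is the basis vector of the $p_j$ entry and $c^\tp$ is row $j$ of $[\,C_q\ D_{qp}\ D_{qu}\,]$.
\item[(M)] \emph{Measurement.} The controller receives one scalar $h^\tp\xi$, where $h^\tp$ is a row of $[\,C_y\ D_{yp}\ 0\,]$.
\item[(U)] \emph{Input.} Here $\xi\leftarrow\xi+Eu$, where $Eu=(0,0,u)$.
\item[(A)] \emph{Advance.} Here $\xi\leftarrow\mathcal A\xi=(Ax+B_pp+B_uu,0,0)$.
\end{itemize}
We number the steps of the first $T$ samples by $k=1,\dots,K$. Exactly $mT$ of them are of kind (C), and $T$ are of kind (A). We write $\bar n=n+m$.

\subsection{Pivoting Observers}

Each node of our tree carries a list of vectors $g_i$, which represent directions of estimation error. The root carries $(\mathbf e_i,0,0)$ for $i=1,\dots,n$. The children of a node at depth $k-1$ depend on the kind of step $k$.
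\begin{itemize}
\item[(C)] There is one child, obtained by appending $b$.
\item[(M)] If $h^\tp g_i=0$ for all $i$, there is one child, with the same list and with gain $L=0$. Otherwise we call the step \emph{informative}, and there is one child for each \emph{pivot} $i$ with $h^\tp g_i\ne0$. It has gain $L=g_i/(h^\tp g_i)$. Its list omits $g_i$ and replaces every other $g_l$ by
\begin{equation}\label{eq:pivot}
g_l'=g_l-Lh^\tp g_l.
\end{equation}
\item[(U)] There is one child, with the same list.
\item[(A)] There is one child for each sublist of the vectors $\mathcal Ag_i$ that is a basis of their span.
\end{itemize}
A list has at most $n$ members after step (A), and hence at most $\bar n$ members at any step. A \emph{path} $\sigma$ runs from the root to depth $K$.

\begin{lemma}\label{lem:count}
Each path has at most $n+mT$ informative steps, and there are at most $\bar n^{\,n+mT}$ paths.
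\end{lemma}

\begin{proof}
Along a path, $n+mT$ vectors are introduced, so at most that many are deleted. Each informative step deletes one. All children of a given node delete the same number $j$ of vectors, and there are at most $\bar n^j$ such children. A descent that chooses children uniformly at random therefore follows each path with probability at least $\bar n^{-(n+mT)}$.
\end{proof}

\subsection{Backward Recursion}

Fix a path $\sigma$. We define quadratic seminorms $X_k$ and $Y_k$, which measure the future cost of a known state and of an estimation error, respectively. Let $X_K=Y_K=\norm{\cdot}$. According to the kind of step $k$, let
\begin{equation}\label{eq:recursion}
\begin{aligned}
\text{(C)}\quad X_{k-1}(v)^2&=X_k(v)^2+(c^\tp v)^2Y_k(b)^2,\\
Y_{k-1}(v)^2&=Y_k(v)^2+(c^\tp v)^2Y_k(b)^2;\\
\text{(M)}\quad X_{k-1}(v)^2&=X_k(v)^2,\\
Y_{k-1}(v)^2&=Y_k(v-Lh^\tp v)^2+(h^\tp v)^2X_k(L)^2;\\
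\text{(U)}\quad X_{k-1}(v)^2&=\min_uX_k(v+Eu)^2,\\
Y_{k-1}(v)^2&=Y_k(v)^2;\\
\text{(A)}\quad X_{k-1}(v)^2&=X_k(\mathcal Av)^2,\\
Y_{k-1}(v)^2&=Y_k(\mathcal Av)^2.
\end{aligned}
\end{equation}
The minimization in (U) is a least-squares problem, so it has a linear solution $u=F_kv$.

The controller $\Sigma_\sigma$ starts each sample with the estimate $\hat\xi=(z,0,0)$. It leaves $\hat\xi$ unchanged at steps (C), and at the other steps it performs
\begin{equation}\label{eq:observer}
\begin{aligned}
\text{(M)}\quad&\hat\xi\leftarrow\hat\xi+L(h^\tp\xi-h^\tp\hat\xi),\\
\text{(U)}\quad&u=F_k\hat\xi,\quad\hat\xi\leftarrow\hat\xi+Eu,\\
\text{(A)}\quad&\hat\xi\leftarrow\mathcal A\hat\xi.
\end{aligned}
\end{equation}
Its next state $z^+$ is the first block of $\hat\xi$, except that $z^+=0$ in the last sample of the period. Thus $\Sigma_\sigma$ is a linear, observer-based, $T$-periodic controller of order $n$. We assign it the costs
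\begin{equation}\label{eq:gamma}
\gamma_\sigma=\max_{i\le n}Y_0(\mathbf e_i,0,0),\qquad
\Gamma_\sigma=\sqrt{n\,2^{n+1}8^{mT}}\;\gamma_\sigma.
\end{equation}

\subsection{Barrier Pair Construction}

\begin{proposition}\label{prop:pair}
Under $\Sigma_\sigma$, every trajectory satisfies $\norm{x_T}\le\Gamma_\sigma\norm{x_0}$. If $\Gamma_\sigma<\lambda^T$, then $\Sigma_\sigma$ belongs to an LMI pair of period $T$ and rate $\lambda$.
\end{proposition}

\begin{proof}
Let $e=\xi-\hat\xi$, and let $W_k=X_k(\hat\xi)^2+Y_k(e)^2$ be evaluated after step $k$. We treat $p$ as a free input. In the following estimates, $\hat\xi$ and $e$ are the values before the step.

At a step (C), put $\mu=2Y_k(b)^2$. Then
\begin{align*}
Y_k(e+bp_j)^2&\le2Y_k(e)^2+\mu p_j^2,\\
\mu q_j^2&\le4Y_k(b)^2\big((c^\tp\hat\xi)^2+(c^\tp e)^2\big).
\end{align*}
Hence $W_k+\mu(q_j^2-p_j^2)\le4W_{k-1}$. At an informative step (M),
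\[
W_k=X_k(\hat\xi+Lh^\tp e)^2+Y_k(e-Lh^\tp e)^2\le2W_{k-1}.
\]
At all other steps $W_k=W_{k-1}$. By Lemma~\ref{lem:count}, the product of the factors $4$ and $2$ over the period is at most $2^n8^{mT}$. Also $\norm{x_T}^2\le2W_K$.

Multiply each $W_k$ by twice the product of the factors of the later steps, and add the resulting inequalities within each sample. This gives positive semidefinite quadratic forms $U_0,\dots,U_T$ in $\zeta$ and numbers $\mu_{t,j}\ge0$ such that, for $0\le t<T$ and all $(\zeta,p)$,
\begin{equation}\label{eq:weak}
U_{t+1}(\zeta^+)-U_t(\zeta)+\sum_j\mu_{t,j}(q_j^2-p_j^2)\le0.
\end{equation}
We may take $U_T(\zeta)=\norm{x}^2$. Since $Y_0(x,0,0)\le\sqrt n\,\gamma_\sigma\norm{x}$, we have $U_0(x,0)\le\Gamma_\sigma^2\norm{x}^2$. Summing \eqref{eq:weak} over $t$ proves the first claim.

Next we make the certificate strict. There are positive definite forms $R_0,\dots,R_T$ and positive multipliers that satisfy \eqref{eq:weak} strictly for $(\zeta,p)\ne0$. To construct them, start from $R_T(\zeta)=\norm{\zeta}^2$ and work backward. In closed loop, $q_j$ depends only on $\zeta,p_1,\dots,p_{j-1}$. Take any quadratic form in $(\zeta,p_1,\dots,p_j)$ and add a sufficiently large multiple of $q_j^2-p_j^2$. The result is at most $-p_j^2$ plus a quadratic form in $(\zeta,p_1,\dots,p_{j-1})$. Apply this to $R_{t+1}(\zeta^+)$ for $j=m,\dots,1$, and then take $R_t$ to be a large multiple of $\norm{\zeta}^2$.

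For $\epsilon>0$, the forms $\bar U_t=U_t+\epsilon R_t$ are positive definite and satisfy \eqref{eq:weak} strictly, with positive multipliers. Because $\Gamma_\sigma<\lambda^T$, a small $\epsilon$ gives
\begin{equation}\label{eq:wrap}
\bar U_0(x,0)\le\lambda^{2T}\bar U_T(x,0)\quad\text{for all }x.
\end{equation}
For $0\le t<T$, set $\norm{\zeta}_{P_t}^2=\lambda^{2t}\bar U_t(\zeta)$ and scale the multipliers of sample $t$ by $\lambda^{2t+2}$. This gives \eqref{eq:lmi} for $t<T-1$. For $t=T-1$ we have $z^+=0$, so \eqref{eq:wrap} gives \eqref{eq:lmi} with $P_T=P_0$.
\end{proof}

\section{Comparison with Causal Controllers}\label{sec:converse}

In this section, we construct a bad trajectory for an arbitrary causal controller. The difficulty is that the controller can choose its strategy after seeing the measurements. We therefore select measurements that are unfavorable for all remaining paths at once.

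\subsection{A One-Dimensional Estimate}

\begin{lemma}\label{lem:line}
Let $X$ be a seminorm, let $D=\max\{X(a),X(v)\}>0$, and let $\tau$ be uniform on $[\frac12,\frac34]$. Then
\[
\mathbb E\,X(a+\tau v)^{-1/2}\le(32/D)^{1/2}.
\]
\end{lemma}

\begin{proof}
If $X(a)\ge X(v)$, then $X(a+\tau v)\ge D/4$. Otherwise, choose a linear functional $\varphi$ with $\abs{\varphi}\le X$ and $\varphi(v)=D$. Then $X(a+\tau v)\ge D\abs{\tau-\tau_0}$ for some $\tau_0$. The expectation is at most $4D^{-1/2}\int_{-1/8}^{1/8}\abs{s}^{-1/2}\,ds=(32/D)^{1/2}$.
\end{proof}

\subsection{Worst-Case Uncertainty}

\begin{proposition}\label{prop:adversary}
Suppose that a causal controller ensures $\norm{x_T}\le G$ for all $\norm{x_0}\le1$ and all uncertainty sequences. Then
\begin{equation}\label{eq:adversary}
\min_\sigma\gamma_\sigma\le(32\sqrt2)^{n+2mT}\,n^T\,\bar n^{\,2(n+mT)}\,G.
\end{equation}
\end{proposition}

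\begin{proof}
Let $\gamma=\min_\sigma\gamma_\sigma$. We may assume $\gamma>0$. We descend the tree while maintaining a center $\bar\xi$ and a weight $w_i\ge0$ for each vector in the current list. They define the set
\[
\Omega=\bar\xi+\conv\{\pm w_ig_i\}.
\]
We preserve the following property.
\begin{itemize}
\item[(I)] Every point of $\Omega$ is the current augmented state of an admissible closed-loop trajectory with $\norm{x_0}\le1$, and all these trajectories have produced the same measurements so far.
\end{itemize}
Initially $\bar\xi=0$ and $w_i=1$, so (I) holds.

After step $k$, define for each path $\sigma$ through the current node
\[
V_k^\sigma=\max\Big\{X_k^\sigma(\bar\xi),\ \max_iw_iY_k^\sigma(g_i)\Big\},
\]
and let $\Phi_k=\sum_\sigma(V_k^\sigma)^{-1/2}$, summed over these paths. Since $V_0^\sigma=\gamma_\sigma$, Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:phi0}
\Phi_0\le\bar n^{\,n+mT}\gamma^{-1/2}.
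\end{equation}

We now describe step $k$. Choosing a child only removes terms from the sum, so it suffices to compare $V_k^\sigma$ with $V_{k-1}^\sigma$ for paths through the chosen child. We omit the superscript $\sigma$. The symbols $\bar\xi,w_i,g_i$ denote values before the step. We write $H$ for the second entry in the maximum defining $V_k$, computed from the new list and weights.

\emph{Steps (U) and uninformative steps (M).} By (I), the controller applies the same input $u$ throughout $\Omega$. At a step (U), we move the center to $\bar\xi+Eu$ and keep the weights. Since $X_k(\bar\xi+Eu)\ge X_{k-1}(\bar\xi)$, we get $\Phi_k\le\Phi_{k-1}$. An uninformative measurement is constant on $\Omega$, and we change nothing.

\emph{Steps (A).} Among the vectors $w_i\mathcal Ag_i$, choose a basis of their span with maximal volume. By Cramer's rule, each $w_l\mathcal Ag_l$ is a combination of these at most $n$ vectors with coefficients in $[-1,1]$. Extend the chosen indices to a basis of the span of all $\mathcal Ag_i$, and go to the corresponding child. Keep the weights of the retained vectors and move the center to $\mathcal A\bar\xi$. The new set lies in $\mathcal A\Omega$, so (I) holds. Moreover $V_{k-1}\le nV_k$, so $\Phi_k\le\sqrt n\,\Phi_{k-1}$.

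\emph{Steps (C).} Let $s=\max_iw_i\abs{c^\tp g_i}$. Choose $v$ among the vectors $\pm w_ig_i$ so that $\abs{c^\tp v}=s$ and $(c^\tp v)(c^\tp\bar\xi)\ge0$. If the list is empty, take $v=0$. Move the center to $\bar\xi+\tau v$, where $\tau\in[\frac12,\frac34]$ is chosen below. Divide the old weights by $4$, and give the new vector $b$ the weight $w=(\abs{c^\tp\bar\xi}+s)/4$.

A point of the new set has the form $\xi+bp_j$, where $\abs{p_j}\le w$ and
\[
\xi\in\bar\xi+\tau v+\tfrac14\conv\{\pm w_ig_i\}\subseteq\Omega.
\]
For this $\xi$ we have $\abs{c^\tp\xi}\ge\abs{c^\tp\bar\xi}+s/2-s/4\ge w$. Thus $p_j$ is produced by an admissible parameter value, and (I) holds. Both $\abs{c^\tp\bar\xi}$ and $s$ are at most $4w$, so \eqref{eq:recursion} gives
\begin{equation}\label{eq:caseC}
\begin{aligned}
X_{k-1}(\bar\xi)^2&\le X_k(\bar\xi)^2+(4H)^2,\\
w_i^2Y_{k-1}(g_i)^2&\le2(4H)^2.
\end{aligned}
\end{equation}

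\emph{Informative steps (M).} Choose a pivot $i$ that maximizes $w_i\abs{h^\tp g_i}$, and put $v=w_ig_i$. Move the center to $\bar\xi+\tau v$ with $\tau\in[\frac12,\frac34]$, and divide the remaining weights by $8$. By the choice of pivot, for every $l$ there is $\beta_l\in[-1,1]$ with $(w_lh^\tp g_l)L=\beta_lv$. This also holds when $w_i=0$, since the left side then vanishes.

It follows that $w_lg_l'=w_lg_l-\beta_lv$. Since $\frac34+\frac28=1$, the new set lies in $\Omega$. The measurement is constant on it because $h^\tp g_l'=0$. Thus (I) holds, and \eqref{eq:recursion} gives, for every $l$ including $l=i$,
\begin{equation}\label{eq:caseM}
\begin{aligned}
X_{k-1}(\bar\xi)&=X_k(\bar\xi),\\
w_l^2Y_{k-1}(g_l)^2&\le(8H)^2+X_k(v)^2.
\end{aligned}
\end{equation}

\emph{Choice of $\tau$.} In the last two cases, the child and the new weights do not depend on $\tau$. Let $D=\max\{X_k(\bar\xi),X_k(v)\}$. By \eqref{eq:caseC} and \eqref{eq:caseM},
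\[
V_{k-1}\le\sqrt2\max\{D,8H\},
\]
while $V_k=\max\{X_k(\bar\xi+\tau v),H\}$. For uniform $\tau$, Lemma~\ref{lem:line} yields
\[
\mathbb E\,V_k^{-1/2}\le\Big(\frac{32}{\max\{D,32H\}}\Big)^{1/2}
\le\Big(\frac{32\sqrt2}{V_{k-1}}\Big)^{1/2}.
\]
We sum over the paths and fix a value of $\tau$ at which $\Phi_k$ does not exceed its mean. Then $\Phi_k\le(32\sqrt2)^{1/2}\Phi_{k-1}$. In particular, the potential stays finite, so every $V_k^\sigma$ stays positive.

There are at most $n+2mT$ steps of these two kinds and $T$ steps (A). Therefore
\begin{equation}\label{eq:phiK}
\Phi_K^2\le(32\sqrt2)^{n+2mT}n^T\Phi_0^2.
\end{equation}
At depth $K$ one path remains. By (I), every point of $\Omega$ has norm at most $G$. Hence $\norm{\bar\xi}\le G$ and $w_i\norm{g_i}\le G$, so $\Phi_K^{-2}=V_K\le G$. Combining this with \eqref{eq:phi0} and \eqref{eq:phiK} proves \eqref{eq:adversary}.
\end{proof}

\subsection{Converse Theorem}

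\begin{theorem}\label{thm:main}
For every plant of Sec.~\ref{sec:model},
\begin{equation}\label{eq:main}
\lambda_{\mathtt C}\le\lambda_{\mathtt{LMI}}\le\Lambda\lambda_{\mathtt C},\qquad
\Lambda=n\big(80(n+m)\big)^{2m}.
\end{equation}
More precisely, suppose that a causal controller satisfies \eqref{eq:rate}, and let $\lambda'>\Lambda\lambda$. For every $T\ge1$ with
\begin{equation}\label{eq:period}
\Big(\frac{\lambda'}{\Lambda\lambda}\Big)^T>c\sqrt{2n}\,(8\bar n)^{2n},
\end{equation}
one of the controllers $\Sigma_\sigma$ belongs to an LMI pair of period $T$ and rate $\lambda'$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:adversary} with $G=c\lambda^T$. Since $\sqrt8\,(32\sqrt2)^2<80^2$, equations \eqref{eq:gamma} and \eqref{eq:adversary} give a path with
\[
\Gamma_\sigma\le\sqrt{2n}\,(8\bar n)^{2n}\Lambda^Tc\lambda^T<(\lambda')^T.
\]
Proposition~\ref{prop:pair} supplies the LMI pair. Taking infima gives \eqref{eq:main}.
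\end{proof}

\begin{corollary}\label{cor:deadbeat}
If a causal controller ensures $x_T=0$ for all $\norm{x_0}\le1$ and all uncertainty sequences, then so does a linear $T$-periodic controller of order $n$. The latter does so for all initial states and all real parameter values.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:adversary} with $G=0$ gives a path with $\Gamma_\sigma=0$. By Proposition~\ref{prop:pair}, $\Sigma_\sigma$ ensures $x_T=0$. Under this controller, $x_T$ is a polynomial in $x_0$ and the $\delta_{t,j}$. It vanishes on an open set and hence everywhere.
\end{proof}

\subsection{Switching Logic}\label{sec:logic}

An LMI pair with rate $\lambda<1$ can supervise an external command $\hat u$, as in \cite{he}. The argument is standard, and we include it to connect rates with constraints.

Let the state and input constraint sets $\mathcal X_s$ and $\mathcal U$ be neighborhoods of the origin. Let $x_0=0$, and add disturbances of total norm at most $\bar d$ to the state and output equations. The controller runs at all times, and we call its output $u^{\mathtt s}$. Scale the norms so that, for small $\bar d$, the condition $\B_t(\zeta)\le1$ implies $x\in\mathcal X_s$ and $u^{\mathtt s}\in\mathcal U$.

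For fixed $\Delta_t$, the next state is linear in $\zeta$, $u-u^{\mathtt s}$ and the disturbances, with uniformly bounded coefficients. Hence, for some constant $a$, the recursion
\[
\bar\B_{t+1}=\lambda\bar\B_t+a\norm{u_t-u_t^{\mathtt s}}+a\bar d,\qquad\bar\B_0=0,
\]
satisfies $\B_t(\zeta_t)\le\bar\B_t$. Take $\bar d$ small enough that $a\bar d<1-\lambda$. Apply $\hat u_t$ if it lies in $\mathcal U$ and gives $\bar\B_{t+1}\le1$, and apply $u_t^{\mathtt s}$ otherwise. By induction $\bar\B_t\le1$, so both constraints always hold.

\section{Case Studies and Benchmarking}\label{sec:cases}

In this section, two plants show that Theorem~\ref{thm:main} needs both periodicity and an exponential factor. Both proofs use the following consequences of convexity, which hold for arbitrary controller maps.

\begin{lemma}\label{lem:convex}
Let $D_{qp}=0$ and $D_{yp}=0$. Let $S$ and $S'$ be symmetric convex sets such that one sample of the closed loop maps $S$ into $S'$ for every $\Delta$.
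\begin{itemize}
\item[(a)] If $\zeta\in S$ produces $q$, then $(q_jB_p\mathbf e_j,0)\in S'$ for every $j$.
\item[(b)] If $(x,0)\in S$ and $C_yx=0$, then $((A+B_p\Delta C_q)x,0)\in S'$ for every $\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Half the difference of two points of $S'$ lies in $S'$. For (a), compare the successors of $\zeta$ under $\Delta=\pm\mathbf e_j\mathbf e_j^\tp$. For (b), compare the successors of $(\pm x,0)$ under the same $\Delta$. In each comparison, the controller produces the same $u$ and $z^+$, which cancel.
\end{proof}

\subsection{Plant with Sensor Crosstalk}

In the first plant, actuation corrupts the next measurement:
\begin{equation}\label{eq:crosstalk}
x_1^+=2x_1+u,\quad x_2^+=rp,\quad q=u,\quad y=x_1+x_2,
\end{equation}
where $r>0$. A familiar remedy is to alternate between sensing and actuation. We show that no time-invariant norm can certify this or any other remedy when $r>1$.

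\begin{proposition}\label{prop:crosstalk}
For \eqref{eq:crosstalk}, a linear controller of period two ensures $x_t=0$ for $t\ge3$, and $\lambda_{\mathtt{LMI}}=0$. In contrast, suppose that a time-invariant controller of any order makes the closed loop map the unit ball $S$ of a norm into $\lambda S$. Then
\[
\lambda\ge\frac{2\sqrt r}{1+\sqrt r}.
\]
For $r>1$, therefore, $\lambda_{\mathtt{TI}}>1$ and no norm ball is invariant.
\end{proposition}

\begin{proof}
Apply $u=0$ at even times and $u=-2y$ at odd times. At time $1$ we have $x_2=0$, so $x_1=0$ at time $2$ and $x=0$ from time $3$ on. Thus $\lambda_{\mathtt C}=0$, and Theorem~\ref{thm:main} gives $\lambda_{\mathtt{LMI}}=0$.

For the second claim we may assume $\lambda<2$. Let $\alpha$ and $\beta$ be the norms of $(\mathbf e_1,0)$ and $(\mathbf e_2,0)$. Lemma~\ref{lem:convex}(b), with $x=(\mathbf e_1-\mathbf e_2)/(\alpha+\beta)$, gives
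\[
(2-\lambda)\alpha\le\lambda\beta.
\]
Lemma~\ref{lem:convex}(a) gives $r\beta\abs{u}\le\lambda$ on $S$. Let $\bar x\ge1/\alpha$ be the maximum of $x_1$ on $S$. At a maximizer we have $2\bar x-\abs{u}\le\lambda\bar x$, and hence
\[
r(2-\lambda)\beta\le\lambda\alpha.
\]
Multiplying the two inequalities gives $r(2-\lambda)^2\le\lambda^2$.
\end{proof}

\subsection{Plant with Forced Switching}

In the second plant, the uncertainty penalizes every input that is not one of $2^N$ discrete choices. This embeds a switching problem of the type in \cite{stanford} into \eqref{eq:plant}. Let $N\ge1$, $\bar a=\sqrt{2^N-1}$ and $c_i=2^{i-1}/\bar a$. The sums $\sum_{i=1}^N\pm c_i$ form a grid from $-\bar a$ to $\bar a$ with spacing $2/\bar a$.

The state consists of $s\in\R^2$ and $v,v'\in\R^N$. The inputs are $u_0,\dots,u_N$, and the uncertainty channels are $p,p'\in\R^N$ and $p''\in\R^2$:
\begin{equation}\label{eq:switch}
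\begin{aligned}
s^+&=2\begin{bmatrix}\sum_{i=1}^Nc_iu_i-s_2\\ s_1\end{bmatrix}+rp'',\\
v^+&=p,\qquad (v')^+=p',\qquad y=(s,\ v+v'),\\
q_i&=u_i-s_1,\qquad q_i'=u_i+s_1,\qquad i=1,\dots,N,\\
q_1''&=q_2''=\textstyle\sum_{i=1}^Nv_i-u_0.
\end{aligned}
\end{equation}
Here $n=m=2N+2$.

\begin{proposition}\label{prop:switch}
Consider \eqref{eq:switch} with $r\ge2^{N+4}$.
\begin{itemize}
\item[(a)] A nonlinear controller has rate $4/\bar a\le2^{3-m/4}$. It keeps this rate if the bound $1$ on the parameters is replaced by any finite bound.
\item[(b)] Every periodic norm barrier pair, and every linear causal controller with arbitrary time variation and memory, has rate at least $2/(1+16\bar a^2/r)>1$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The controller applies $u_i=\epsilon_is_1$ for $i\ge1$, with signs $\epsilon_i$ chosen below. Then $q_i=0$ or $q_i'=0$. At the next sample it knows which of $v_i,v_i'$ must be zero, so it recovers $v_i$ from their sum. It applies $u_0=0$ at time $0$ and $u_0=\sum_iv_i$ afterward. From time $1$ on, $q''=0$ and
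\[
s^+=2(as_1-s_2,\ s_1),\qquad a=\textstyle\sum_ic_i\epsilon_i.
\]

Suppose $s\ne0$ lies in the cone $\abs{s_2}\le\bar a\abs{s_1}$. Then $s_2/s_1$ lies between two adjacent grid points. Let $a$ be the farther one, so that $1/\bar a\le\abs{a-s_2/s_1}\le2/\bar a$. The lower bound keeps $s^+$ in the cone, and the upper bound gives $\abs{s_1^+}\le(4/\bar a)\abs{s_1}$.

Outside the cone, choose $a$ with $as_1s_2\le0$. Then $\abs{s_1^+}\ge2\abs{s_2}\ge\abs{s_2^+}$, so $s^+$ lies in the cone. Finally, $v^+$ and $(v')^+$ are bounded by a constant times $\abs{s_1}$. This proves \eqref{eq:rate} with rate $4/\bar a$. The parameter bound affects only the constant $c$.

(b) Let $\lambda$ be the rate. In both cases there are symmetric convex sets $S_t$ with three properties: $S_0$ contains $(x,0)$ for all $\norm{x}\le1$, the closed loop maps $S_t$ into $S_{t+1}$, and $\norm{x}\le c\lambda^t$ on $S_t$. For a barrier pair, take $S_t=\{\B_t\le c'\lambda^t\}$ with $c'$ large. For a linear controller, let $z_t$ collect the past outputs and take the convex hull of the reachable set. The closed loop is then linear for each $\Delta$, so it maps each hull into the next.

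Let $Z_t$ be the projection of $S_t$ onto the $s$-plane. Define
\[
\beta_t=\max_{1\le i\le N}\min\Big\{\sup_{S_t}\abs{q_i},\ \sup_{S_t}\abs{q_i'}\Big\}.
\]
By Lemma~\ref{lem:convex}(a), $\beta_t\le c\lambda^{t+1}$.

We first show that a large $\beta_t$ enlarges $Z_{t+2}$. Take a maximizing index $i$. By Lemma~\ref{lem:convex}(a), $S_{t+1}$ contains the point with $v_i=\beta_t/2$ and all other entries zero, and likewise for $v_i'$. Hence it contains the point with $v_i=-v_i'=\beta_t/4$ and all other entries zero. This point has $y=0$, so Lemma~\ref{lem:convex}(b) gives
\begin{equation}\label{eq:box}
(r\beta_t/4)\,[-1,1]^2\subseteq Z_{t+2}.
\end{equation}

We next show that a small $\beta_t$ makes all of $Z_t$ follow nearly the same linear map. For each $i$ there is a sign $\epsilon_{t,i}$ such that $\abs{u_i-\epsilon_{t,i}s_1}\le\beta_t$ throughout $S_t$. Put $a_t=\sum_ic_i\epsilon_{t,i}$ and
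\[
J_t=2\begin{bmatrix}a_t&-1\\1&0\end{bmatrix},\quad
\tilde Z_{t+1}=Z_{t+1}+2\bar a\beta_t[-\mathbf e_1,\mathbf e_1].
\]
Taking $\Delta=0$ and using $\sum_ic_i=\bar a$ shows that $J_tZ_t\subseteq\tilde Z_{t+1}$.

For $t\ge1$, the entries of $2\bar a\beta_{t-1}J_t\mathbf e_1$ are at most $4\bar a^2\beta_{t-1}$ in absolute value. By \eqref{eq:box}, this vector lies in $\theta Z_{t+1}$, where $\theta=16\bar a^2/r<1$. Therefore $J_t\tilde Z_t\subseteq(1+\theta)\tilde Z_{t+1}$. Since $\det J_t=4$,
\[
\area(\tilde Z_{t+1})\ge\Big(\frac{2}{1+\theta}\Big)^2\area(\tilde Z_t).
\]
The set $\tilde Z_1\supseteq J_0Z_0$ has positive area, whereas $\tilde Z_t$ has diameter $O(\lambda^t)$. Hence $\lambda\ge2/(1+\theta)$.
\end{proof}

\subsection{Benchmarking Analysis}

Proposition~\ref{prop:crosstalk} identifies time invariance as a source of unbounded conservatism. Composite barrier functions, higher controller order and nonlinear controller maps do not remove it. Once periodicity is allowed, Theorem~\ref{thm:main} bounds the combined cost of linearity, order $n$, observer structure, quadratic forms and the S-procedure.

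For even $n=m\ge4$, the smallest factor that could replace $\Lambda$ in \eqref{eq:main} lies between
\[
2^{m/4-3}\quad\text{and}\quad m(160m)^{2m}=2^{O(m\log m)}.
\]
The same bounds hold with $\lambda_{\mathtt N}$ in place of $\lambda_{\mathtt{LMI}}$. The loss in rate also cannot be exchanged for a loss in uncertainty margin. For $N\ge5$, one nonlinear controller stabilizes \eqref{eq:switch} under every finite parameter bound, while no linear controller does so under the bound $1$.

Theorem~\ref{thm:main} is a structural guarantee and not an efficient design method. It ensures a contracting pair only when $\lambda_{\mathtt C}<1/\Lambda$. The period in \eqref{eq:period} depends on the overshoot $c$, and the number of candidate paths may be exponential in that period.

\section{Conclusion}

We compared output feedback barrier pairs with all causal controllers for discrete-time plants with independent, time-varying diagonal uncertainty and no algebraic loops. Periodic LMI pairs recover the optimal decay rate within a factor that depends only on the plant order and the number of parameters. The factor must be exponential in the number of parameters, and no finite factor exists for time-invariant norm barrier pairs.

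We have not closed the logarithmic gap in the exponent. Repeated parameters, continuous time, and optimality under a prescribed additive disturbance level are not covered by these results.

\end{document}
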